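# Two Apexes by Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

### A short proof for LoRA and Householder reflection adaptation

**Abstract.** Li, Sha, Yang and Shi showed that zero-initialised LoRA and Householder reflection adaptation (HRA) at its paired start both begin at the apex of a cone. They also classified LoRA's full-rank initialisations and determined the image, dimension and generic fibres of HRA. We give a shorter, self-contained proof. Its main step is one Gaussian elimination: every full-rank factorisation $I-BA$ of an orthogonal matrix comes, in exactly one way, from a product of reflections and a unit triangular change of basis. This parametrisation gives the image of HRA, its dimension, its generic fibre and its failure to be a categorical product. The proof quotes neither the Cartan–Dieudonné–Scherk theorem nor any real algebraic geometry, and it needs no transversality or covering argument. It also classifies the rank-deficient LoRA initialisations.

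## 0. Thesis

LoRA [Hu22] adapts a weight $W_0$ by adding a product $BA$ of two thin matrices. HRA [YLX24] multiplies $W_0$ by $r$ reflections. At their default starts, both methods can move in fewer directions than they can at a generic point.

Li, Sha, Yang and Shi make this precise in their atlas of fine-tuning methods [LSYS26]. The atlas has 41 numbered results and labels none of them as the main one. We take as its main theorem the result that its abstract states first and that it claims as new. This consists of its Theorem II.2, on LoRA, and its Theorem II.7, on HRA. We prove both, including the mathematical assertions of their scope clauses. The atlas's other results are not treated here.

The atlas gives separate arguments for the image of HRA, for its dimension, and for the fibre product of LoRA with the rotation orbit. One calculation covers all three. Suppose that $I-BA$ is orthogonal and that $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times n}$ have rank $r$. Then
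$$B^\top=TA\qquad\text{for a unique }T,\qquad\text{and}\qquad T+T^\top=B^\top B .$$
When $T$ is upper triangular, $I-BA$ is the product of the reflections along the columns of $B$. Gaussian elimination makes $T$ upper triangular by a unique unit triangular change of basis. So these pairs $(B,A)$ form a manifold of dimension $rn+r(r-1)/2$. Subtracting the $r^2$ dimensions of LoRA's gauge leaves $rn-r(r+1)/2$, the dimension of HRA.

#### Contributions

1. **One lemma for HRA** (Lemma III.1, Theorem III.2). The calculation above replaces the three arguments. Its algebra is classical, and we add its use as a smooth parametrisation.
2. **One invariant for LoRA** (Theorem II.2). The triple $(B_0A_0,\operatorname{col}B_0,\operatorname{row}A_0)$ classifies every initialisation. This removes the division into cases and extends the atlas's classification beyond its three strata.
3. **A small correction** (Remark III.3). One parenthetical clause of the atlas's Theorem II.7 is false as stated. We prove it under the condition that the atlas's own proof assumes.

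#### How to read this paper

**Plan.** Exposé I gives the definitions, and Exposés II and III state the results. Exposé IV compares the two proofs, and Exposé V discusses earlier work. Appendix A lists the textbook facts we use. All proofs are in Appendix B, in the order of the statements.

**Conventions.**

- Matrices are real and carry the Frobenius inner product. We write $A^+$ for the pseudoinverse, $\mathfrak{so}(n)$ for the skew matrices, and $x\wedge y=xy^\top-yx^\top$.
- $\mathcal M_{\le r}$ and $\mathcal M_r$ are the $m\times n$ matrices of rank at most $r$ and exactly $r$. The orthogonal projector onto a subspace $V$ is $\Pi_V$.
- The multiplication map is $\mu(B,A)=BA$ on $\mathbb R^{m\times j}\times\mathbb R^{j\times n}$. A pair has *full rank* if both factors have rank $j$. The *gauge* $\mathrm{GL}_j$ acts by $(B,A)\mapsto(Bg^{-1},gA)$. LoRA's scale is absorbed into $B$.
- The dimension of a set is its Hausdorff dimension. For a countable union of $C^1$ submanifolds this is the largest of their dimensions, so it agrees with the atlas's notion.

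## I. Methods and their invariants

Both definitions are from [LSYS26, Exposé I].

**Definition I.1 (methods).** A *method* at $\theta_0\in\mathbb R^{m\times n}$ is a smooth map $\rho:Q\to\mathbb R^{m\times n}$ with a point $q_0$ such that $\rho(q_0)=\theta_0$. A *morphism* to $(Q',q_0',\rho')$ is a smooth map $h:Q\to Q'$ with $h(q_0)=q_0'$ and $\rho'\circ h=\rho$. A method $M$ with morphisms $p_i:M\to M_i$ is a *product* of $M_1$ and $M_2$ if every pair of morphisms $f_i:X\to M_i$ factors as $p_i\circ h$ for a unique morphism $h$.

**Definition I.2 (invariants).** The *image* is $\operatorname{Im}=\rho(Q)$, and the *first-order image* $S_1$ is the image of $d\rho_{q_0}$. The *expressive dimension* is $d=\max_q\operatorname{rk}d\rho_q$. The base point is an *apex* if the *deficit* $d-\dim S_1$ is positive. A point of a set is *smooth* if the set is a $C^1$ submanifold near it, and *singular* otherwise.

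Isomorphic methods have the same image and, by the chain rule, the same $S_1$. The atlas derives $d=\dim\operatorname{Im}$ from o-minimal dimension theory. We compute both numbers directly.

## II. LoRA: pointings and strata

**Lemma II.1 (the multiplication map; classical).** *Let $B\in\mathbb R^{m\times j}$ and $A\in\mathbb R^{j\times n}$.*

*(a) The image of $d\mu_{(B,A)}$ has orthogonal complement $\operatorname{span}\{yx^\top:y\perp\operatorname{col}B,\ x\perp\operatorname{row}A\}$. Hence*
$$\operatorname{rk}d\mu_{(B,A)}=mn-(m-\operatorname{rk}B)(n-\operatorname{rk}A).$$

*(b) At a full-rank pair, $\ker d\mu=\{(-BX,XA):X\in\mathbb R^{j\times j}\}$, which has dimension $j^2$.*

*(c) Two pairs with the same triple $(BA,\operatorname{col}B,\operatorname{row}A)$ lie in the same gauge orbit.*

Fix $1\le r<\min(m,n)$. A *pointing* of $\mathrm{LoRA}_r$ is a pair $(B_0,A_0)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$. It defines the method
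$$\rho(B,A)=\theta_0-P+BA,\qquad P=B_0A_0 .$$
The atlas singles out three strata of pointings:
$$\mathrm T_A:\ B_0=0,\ \operatorname{rk}A_0=r;\qquad \mathrm T_B:\ A_0=0,\ \operatorname{rk}B_0=r;\qquad \mathrm S:\ \operatorname{rk}P=r .$$

**Theorem II.2 (LoRA initialisations; [LSYS26, Theorem II.2], extended to all pointings).**

*(a) **Classification.** The image determines $P$, and $S_1$ determines $\operatorname{col}B_0$ and $\operatorname{row}A_0$. Two pointings give isomorphic methods if and only if they have the same triple $(P,\operatorname{col}B_0,\operatorname{row}A_0)$. In particular, methods in different strata are never isomorphic. The classes in the three strata are indexed by $\operatorname{row}A_0$, $\operatorname{col}B_0$ and $P$ respectively, so they form the set*
$$\mathrm{Gr}(r,n)\sqcup\mathrm{Gr}(r,m)\sqcup\mathcal M_r .$$

*(b) **First order.** For every pointing, $d=\dim\operatorname{Im}=r(m+n-r)$. In the three strata $\dim S_1$ is $mr$, $nr$ and $r(m+n-r)$, and the deficits are $r(n-r)$, $r(m-r)$ and $0$.*

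*(c) **Geometry.** The image is $\theta_0-P+\mathcal M_{\le r}$. If $P=0$, as in $\mathrm T_A$ and $\mathrm T_B$, the vertex $\theta_0$ of this cone is a singular point and an apex. In $\mathrm S$, the point $\theta_0$ is smooth.*

*(d) **Incomparability.** Pointings with different $P$ have incomparable images. This applies to any pointing in $\mathrm S$ and any pointing in $\mathrm T_A\cup\mathrm T_B$.*

*(e) **Scope.***

- *$\mathrm S$ is open and dense, and $\mathrm T_A$ and $\mathrm T_B$ are nowhere dense. So the union in (a) is not a topological disjoint union.*
- *A pointing lies outside the strata exactly when $0<\operatorname{rk}P<r$, or $P=0$ with both factors nonzero, or one factor is zero and the other has rank below $r$.*
- *For even $r$, the `orthogonal` initialisation of Hugging Face PEFT has $\operatorname{rk}B_0=\operatorname{rk}A_0=r/2$ and $P=0$. It is an apex with $\dim S_1=\frac r2(m+n-\frac r2)$. It is isomorphic to no method in the three strata, although this dimension equals $mr$ at $(m,n,r)=(4,5,2)$.*

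Here and below, implementations are taken in exact arithmetic, with the formulas that the atlas records for them.

## III. HRA: a slice of the LoRA gauge

#### The elimination lemma

For $u\ne0$ let $H_u=I-2uu^\top/\|u\|^2$. Let $U=[u_1\cdots u_j]\in\mathbb R^{n\times j}$ have nonzero columns, and let $T_U$ be the upper triangular matrix with $T_U+T_U^\top=U^\top U$. Its diagonal entries $\|u_i\|^2/2$ are nonzero. Put
$$H(U)=H_{u_1}\cdots H_{u_j},\qquad A_U=T_U^{-1}U^\top,\qquad d_j=\sum_{i=1}^j(n-i)=jn-\tfrac{j(j+1)}2 .$$
For $1\le j\le n$ we use three sets:

- $\mathcal U_j$, the open dense set of $n\times j$ matrices of rank $j$;
- $N_j$, the group of upper triangular $j\times j$ matrices with unit diagonal;
- $F_j$, the set of full-rank pairs $(B,A)\in\mathbb R^{n\times j}\times\mathbb R^{j\times n}$ such that $I-BA$ is orthogonal.

**Lemma III.1 (elimination).**

*(a) $H(U)=I-UA_U$ for every $U$ with nonzero columns.*

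*(b) The map $\Psi(U,g)=(Ug^{-1},\,gA_U)$ is a smooth embedding of $\mathcal U_j\times N_j$ with image $F_j$. So $F_j$ is a manifold of dimension $jn+j(j-1)/2$.*

*(c) $H$ maps $\mathcal U_j$ onto $\{R\in\mathrm O(n):\operatorname{rk}(R-I)=j\}$, and its differential has constant rank $d_j$ on $\mathcal U_j$.*

**Credit.** Part (a) is the compact WY, or UT, form of a product of reflections. The surjectivity in (c) is the Euclidean case of Scherk's theorem [Sch50], and obtaining it by triangularisation goes back to Wall [Wal59]. Both are proved below. Exposé V gives further references.

#### The meet and its apex

**Theorem III.2 (HRA; [LSYS26, Theorem II.7]).** *Let $W_0\in\mathbb R^{m\times n}$ have rank $n$, and let $r=2k$ with $2\le r\le n-2$. Let $\mathrm{HRA}_r$ be the map $U\mapsto W_0H(U)$ on $n\times r$ matrices with nonzero columns.*

*(a) **Meet.** We have*
$$\operatorname{Im}\mathrm{HRA}_r=(W_0+\mathcal M_{\le r})\cap W_0\,\mathrm{SO}(n),\qquad d=\dim\operatorname{Im}\mathrm{HRA}_r=rn-\tfrac{r(r+1)}2,$$
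*and $\mathrm{SO}(n)$ cannot be replaced by $\mathrm O(n)$. The generic points, those with $\operatorname{rk}(W-W_0)=r$, are open and dense in the image. Their fibres are manifolds of dimension $r(r+1)/2$.*

*The scalings $u_i\mapsto c_iu_i$ preserve the map. So do the Hurwitz moves $(u_i,u_{i+1})\mapsto(H_{u_i}u_{i+1},u_i)$, which define an action of the discrete braid group. The scaling orbits fill only $r$ of the fibre's dimensions, which is the sense in which the atlas calls the gauge non-linear.*

*(b) **First-order collapse.** Let $u_{2i-1}=u_{2i}=w_i$, where $w_1,\dots,w_k$ are independent with span $V$. Then*
$$S_1=W_0\{\Omega\in\mathfrak{so}(n):\Pi_{V^\perp}\Omega\,\Pi_{V^\perp}=0\},\qquad \dim S_1=kn-\tfrac{k(k+1)}2<d .$$
*So this paired initialisation is an apex.*

*(c) **Vertex.** The germ of the image at $W_0$ is diffeomorphic to the germ at $0$ of the cone $\Sigma_r=\{\Omega\in\mathfrak{so}(n):\operatorname{rk}\Omega\le r\}$. This cone is not linear, and $W_0$ is a singular point of the image.*

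*(d) **Scope.***

1. *The fibre product $\mathcal F=\{(B,A,R):R\in\mathrm{SO}(n),\ W_0+BA=W_0R\}$ has local dimension $d+r^2=rn+r(r-1)/2$ over generic points. HRA is not the product of $\mathrm{LoRA}_r$ and the method $R\mapsto W_0R$ on $\mathrm{SO}(n)$. The set $\mathcal F$ contains $\{(B,0,I)\}$, of dimension $mr$, so it is not pure-dimensional when $mr>d+r^2$.*
2. *Cayley orthogonal fine-tuning [Qiu23] is $\Omega\mapsto W_0C(\Omega)$ on $\mathfrak{so}(n)$, where $C(\Omega)=(I+\Omega)(I-\Omega)^{-1}$. Its image meets $W_0+\mathcal M_{\le r}$ in a dense subset of $\operatorname{Im}\mathrm{HRA}_r$ that misses $W_0H_{e_1}H_{e_2}$. For block-diagonal $\Omega$ the intersection is also a proper subset.*
3. *The Cayley–Neumann variant replaces $C(\Omega)$ by $p(\Omega)=I+2\Omega+2\Omega^2+2\Omega^3+\Omega^4$, with any block size at least $2$. Near $W_0$, its image meets $\operatorname{Im}\mathrm{HRA}_r$ only at $W_0$. Its image also contains points of $W_0+\mathcal M_{\le r}$ outside $W_0\mathrm O(n)$. The two images are incomparable.*
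4. *The Gram–Schmidt variant of HRA, in which $U^\top U=I$, has image $\{W_0(I-2\Pi_V):V\in\mathrm{Gr}(r,n)\}$. This set has dimension $r(n-r)$ and does not contain $W_0$.*

**What this explains.** The LoRA factorisations of a generic HRA update form one $\mathrm{GL}_r$-orbit, and HRA selects one point from each $N_r$-orbit inside it. This accounts for the fibre dimension $r^2-\dim N_r=r(r+1)/2$. It also accounts for the excess $\dim N_r=r(r-1)/2$ of the fibre product over HRA's parameter space.

**Remark III.3 (purity).** The atlas states in a parenthesis, with no condition, that $\mathcal F$ is not pure-dimensional. Its proof assumes $mr>d+r^2$, as we do. Some condition is necessary: for $m=n$, $W_0=I$ and $r=2$, the set $\mathcal F$ has local dimension $2n+1$ at every point.

## IV. What is simpler, and what is borrowed

| Claim | Proof in the atlas | Proof here |
|---|---|---|
| Image of HRA | Quotes Scherk's theorem | Lemma III.1 |
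| Dimension and generic fibre | Differentiates the product at a general point and quotes o-minimal dimension theory | The same lemma, as $\dim F_r-r^2$ |
| Fibre product | Quotes the strata of two determinantal varieties and the transversality theorem | The same lemma, since the generic part is a copy of $F_r$ |
| HRA is not a product | Lipschitz coverings and Lebesgue measure | The chain rule |
| Density of the Cayley points | Real normal form of a rotation | One nonzero determinant |
| LoRA classification | Three cases, followed by comparisons between strata | One triple for all pointings |

Several short calculations follow the atlas. For LoRA these are the annihilator of $S_1$ and the argument that no nonzero translation preserves $\mathcal M_{\le r}$. For HRA they are the derivative of one pair of reflections, the use of the Cayley chart, the braid relation and the identity for $p(\Omega)^\top p(\Omega)$. Appendix B proves each of them and invokes no result of the atlas.

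## V. Related work

**Products of reflections.** The triangular formula of Lemma III.1(a) was developed by Walker [Wlk88], Schreiber and Van Loan [SVL89] and Puglisi [Pug92]; see Joffrain et al. [Jof06]. Up to conventions, our $T$ is the matrix of Wall's form [Wal59]. McCammond and Paolini [MP21, §§1–2] explain how a triangular basis for that form gives a shortest factorisation into reflections, and Sun and Bischof [SB95] give a matrix version. Ballard et al. [Bal15] recover Householder vectors by an LU factorisation in a QR algorithm. We use the further fact that a *unit* triangular change of basis is unique and smooth, so that the same factorisation also counts dimensions.

**Low-rank adaptation.** Mhammedi et al. [Mha17] use the triangular formula in recurrent networks, and Yuan, Liu and Xu [YLX24] use it to write HRA as a low-rank update. Lemma II.1 is standard linear algebra. Its part (a) appears for LoRA in [Ouy26], and the gauge action in part (c) is a basic example in invariant theory [Kra84]. The two theorems are due to [LSYS26], whose proof is the only earlier one we know.

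## VI. Conclusion

On independent reflection vectors, HRA is a slice for the unit triangular gauge acting on LoRA factorisations of orthogonal matrices. Its image, dimension and generic fibres follow from this description. The apex statements then reduce to comparing $d_{r/2}$ with $d_r$ for HRA, and $mr$ or $nr$ with $r(m+n-r)$ for LoRA.

---

# Technical appendix

## A. Auxiliary results

**A.1 (Gaussian elimination).** *If every leading principal block of a square matrix $T$ is invertible, there is a unique unit lower triangular $L$ such that $LT$ is upper triangular. It depends smoothly on $T$.*

Indeed, the free entries in row $i$ of $L$ solve a linear system whose matrix is the leading $(i-1)\times(i-1)$ block of $T$.

**A.2 (constant rank; [Lee13, Theorems 4.12 and 5.12]).** *If a smooth map has constant rank $t$, its nonempty fibres are submanifolds of codimension $t$, and its image is a countable union of $t$-dimensional submanifolds.*

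**A.3 (Cayley chart; [Cay46]).** *The map $C$ is a diffeomorphism from $\mathfrak{so}(n)$ onto $\{R\in\mathrm{SO}(n):\det(I+R)\ne0\}$, with inverse $R\mapsto(R-I)(R+I)^{-1}$.*

**A.4 (density).** *A nonzero polynomial is nonzero on an open dense set.*

**A.5 (singular points).** *Suppose that a set $X$ contains smooth curves through $x$ whose velocities at $x$ span more than $\dim X$ dimensions. Then $x$ is singular.*

Otherwise these velocities would lie in a tangent space of dimension at most $\dim X$.

## B. Deferred proofs

### B.1. Lemma II.1

(a) We have
$$\langle G,\dot BA+B\dot A\rangle=\langle GA^\top,\dot B\rangle+\langle B^\top G,\dot A\rangle .$$
So $G$ is orthogonal to the image of $d\mu$ exactly when $GA^\top=0$ and $B^\top G=0$. This is the stated span, and its dimension is $(m-\operatorname{rk}B)(n-\operatorname{rk}A)$.

(b) By (a), the kernel has dimension $j(m+n)-mn+(m-j)(n-j)=j^2$. The vectors $(-BX,XA)$ lie in it, and they form a $j^2$-dimensional space because $X\mapsto XA$ is injective.

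(c) Let $(B,A)$ and $(B',A')$ have the same triple, with product $P$. Choose a basis $(x_i)$ of $\operatorname{row}A$, a basis $(y_l)$ of a complement of $\operatorname{col}P$ in $\operatorname{col}B$, and vectors $v_l$ with $Bv_l=y_l$.

The vectors $Ax_i$ and $v_l$ are independent. To see this, apply $B$ to a linear relation: the coefficients of the $v_l$ must vanish, and the $Ax_i$ are independent. Moreover, $B$ maps the span of these vectors onto $\operatorname{col}B$. So vectors $z_t\in\ker B$ complete them to a basis of $\mathbb R^j$.

The same $x_i$ and $y_l$ give a basis $(A'x_i,v_l',z_t')$ for the second pair. Let $g$ send the first basis to the second. Then $gA=A'$, since $\ker A=\ker A'$, and $B'g=B$ on each basis vector. ∎

### B.2. Theorem II.2

Every matrix of rank at most $r$ factors through $\mathbb R^r$, so the image is $\theta_0-P+\mathcal M_{\le r}$. We prove (b), (c) and (d) first.

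(b) Let $Z_0$ have rank $j$, and choose bases in which $Z_0=\operatorname{diag}(I_j,0)$. For $Z$ near $Z_0$, block elimination gives
$$\operatorname{rk}Z=j+\operatorname{rk}(Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}).$$
So near $Z_0$ both $\mathcal M_j$ and $\mathcal M_{\le j}$ equal the graph $Z_{22}=Z_{21}Z_{11}^{-1}Z_{12}$, a manifold of dimension $mn-(m-j)(n-j)$. The largest value for $j\le r$ is $\dim\mathcal M_{\le r}=r(m+n-r)$.

By Lemma II.1(a), this number is also the largest rank of $d\rho$, and
$$\dim S_1=mn-(m-\operatorname{rk}B_0)(n-\operatorname{rk}A_0).\tag{1}$$
The rank pairs $(0,r)$, $(r,0)$ and $(r,r)$ give the stated values.

(c) In $\mathrm S$, the graph at $Z_0=P$ shows that $\theta_0$ is smooth. If $P=0$, one factor has rank below $r$, so (1) gives a positive deficit. The image then contains the lines $\theta_0+te_ae_b^\top$, whose directions span $mn>d$ dimensions. By A.5, $\theta_0$ is singular.

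(d) An inclusion between the images for $P\ne P'$ would give $D+\mathcal M_{\le r}\subseteq\mathcal M_{\le r}$ with $D=\pm(P-P')$. Then $j=\operatorname{rk}D$ lies between $1$ and $r$. Choose bases in which $D=\operatorname{diag}(I_j,0)$, and let $X=\operatorname{diag}(0_j,I_{r+1-j},0)$. Now $\operatorname{rk}X\le r$ and $\operatorname{rk}(D+X)=r+1$, a contradiction.

(a) By (d), the image determines $P$. Since $r<\min(m,n)$, the spaces $(\operatorname{col}B_0)^\perp$ and $(\operatorname{row}A_0)^\perp$ are nonzero. By Lemma II.1(a), they are therefore spanned by the columns and by the rows of the elements of $S_1^\perp$. So isomorphic methods have the same triple.

Conversely, for equal triples Lemma II.1(c) gives a gauge map that takes one pointing to the other and preserves $\rho$. It is an isomorphism. In the three strata the triples are
$$(0,0,\operatorname{row}A_0),\qquad(0,\operatorname{col}B_0,0),\qquad(P,\operatorname{col}P,\operatorname{row}P),$$
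and every $r$-dimensional subspace and every matrix of rank $r$ occurs.

(e) $\mathrm S$ is the set where some $r\times r$ minor of $B_0A_0$ is nonzero. It is open and dense by A.4, and $\mathrm T_A$ and $\mathrm T_B$ lie in its complement. The list of remaining pointings follows by sorting on $\operatorname{rk}P$ and on which factors vanish.

The `orthogonal` initialisation is $B_0=GO_1$, $A_0=O_2^\top G'$. Here $O_1$ and $O_2$ are complementary sets of $r/2$ rows of a matrix in $\mathrm O(r)$, and $G$ and $G'$ have rank $r/2$. Since $O_1O_2^\top=0$, we get $P=0$. Now apply (1), (c) and (a). ∎

### B.3. Lemma III.1

(a) Fix $x\in\mathbb R^n$ and put $c=A_Ux$. Row $i$ of $T_Uc=U^\top x$ reads
$$\tfrac12\|u_i\|^2c_i=u_i^\top\Big(x-\sum_{l>i}c_lu_l\Big).$$
So $H_{u_i}$ sends $x-\sum_{l>i}c_lu_l$ to $x-\sum_{l\ge i}c_lu_l$. Applying this for $i=j,\dots,1$ gives $H(U)x=x-Uc$.

(b) By (a), $\Psi$ takes values in $F_j$. Let $(B,A)\in F_j$. Orthogonality of $I-BA$ says that
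$$BA+A^\top B^\top=A^\top B^\top BA.\tag{2}$$
If $Ax=0$, then $A^\top B^\top x=0$, so $B^\top x=0$. Hence $B^\top=TA$ for a unique $T$, namely $T=B^\top A^+$. The left side of (2) is then $A^\top(T+T^\top)A$. Cancelling $A^\top$ and $A$ gives
$$T+T^\top=B^\top B.\tag{3}$$
It follows that $A=A_B$ if and only if $T$ is upper triangular.

The equation $\Psi(U,g)=(B,A)$ means that $U=Bg$ and $g^{-1}A=A_{Bg}$. The pair $(Bg,g^{-1}A)$ lies in $F_j$, and its matrix $T$ is $g^\top Tg$. So the preimages of $(B,A)$ correspond to the $g\in N_j$ for which $g^\top Tg$ is upper triangular. Since $g$ is upper triangular, this holds exactly when $g^\top T$ is upper triangular.

By (3), $x^\top Tx=\frac12\|Bx\|^2>0$ for $x\ne0$. Every leading principal block of $T$ inherits this property and is therefore invertible. By A.1 there is exactly one such $g$, so $\Psi$ is a bijection onto $F_j$.

The formulas $T=B^\top A^+$, $g=g(T)$ and $U=Bg$ are smooth on the open set of full-rank pairs for which $B^\top A^+$ has invertible leading blocks. They give a smooth left inverse of $\Psi$ on a neighbourhood of its image. So $\Psi$ is an embedding.

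(c) An orthogonal $R$ has $\operatorname{rk}(R-I)=j$ exactly when $R=I-BA$ for some $(B,A)\in F_j$. By (a),
$$I-\mu(\Psi(U,g))=H(U).$$
With (b), this gives the image of $H$. It also shows that $dH_U$ has the same rank as the differential of $\mu|_{F_j}$ at $\Psi(U,I)$.

The manifold $F_j$ is gauge-invariant, so its tangent space at $(B,A)$ contains the orbit velocities $(-BX,XA)$. By Lemma II.1(b), these form the whole kernel of $d\mu$. The rank is therefore $\dim F_j-j^2=d_j$. ∎

### B.4. Theorem III.2

The map $X\mapsto W_0X$ is linear and injective, and it preserves rank. So we work with $R$ in place of $W_0R$, and the meet becomes
$$\mathcal R=\{R\in\mathrm{SO}(n):\operatorname{rk}(R-I)\le r\}.$$
Note that $d_1<d_2<\dots<d_{n-1}=\dim\mathfrak{so}(n)$.

**(a)** A product of $r$ reflections has determinant $1$, so it lies in $\mathcal R$ by Lemma III.1(a). Conversely, let $R\in\mathcal R$ and $j=\operatorname{rk}(R-I)$. By Lemma III.1(c), $R$ is a product of $j$ reflections, the empty product if $j=0$. The determinant shows that $j$ is even, so pairs $H_uH_u=I$ pad the product to length $r$. Thus the image is $\mathcal R$. The reflection $H_{e_1}$ shows that $\mathrm O(n)$ would give a larger meet.

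The set $\mathcal R$ is the union of $\{I\}$ and the sets $H(\mathcal U_j)$ for $j=2,4,\dots,r$. So $\dim\mathcal R=d_r$ by Lemma III.1(c) and A.2. The set where $\operatorname{rk}dH>d_r$ is open and misses the dense set $\mathcal U_r$. It is therefore empty, and $d=d_r$.

The generic points form $H(\mathcal U_r)$. This set is dense in $\mathcal R$ by continuity, and open in $\mathcal R$ because $\operatorname{rk}(R-I)\ge r$ is an open condition. By Lemma III.1(a), its preimage is exactly $\mathcal U_r$. By A.2, the fibres are manifolds of dimension $rn-d_r=r(r+1)/2$.

The identities $H_{cu}=H_u$ and $H_aH_b=H_{H_ab}H_a$ give the two symmetries. The Hurwitz moves $\sigma_i$ are invertible, and distant moves commute. Both $\sigma_i\sigma_{i+1}\sigma_i$ and $\sigma_{i+1}\sigma_i\sigma_{i+1}$ send a triple $(a,b,c)$ to $(H_aH_bc,H_ab,a)$, which is the braid relation.

**(b)** For $x\perp w$, the derivative of $H_{w+tx}$ at $t=0$ is $-2(xw^\top+wx^\top)/\|w\|^2$. Hence
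$$\frac{d}{dt}\Big|_{t=0}H_{w+tx}H_w=\frac{2\,x\wedge w}{\|w\|^2}.$$
Both sides vanish for $x=w$, so the formula holds for all $x$. By transposition, varying the second reflection gives the negative. Each pair equals $I$ at the base point, so the image of $dH$ is spanned by the matrices $x\wedge w_i$.

For skew $G$ we have $\langle G,x\wedge w_i\rangle=2x^\top Gw_i$. So the orthogonal complement of this span in $\mathfrak{so}(n)$ consists of the skew matrices that vanish on $V$. That is the range of the orthogonal projection $\Omega\mapsto\Pi_{V^\perp}\Omega\,\Pi_{V^\perp}$. The span is therefore the kernel of this projection, and its dimension is $\binom n2-\binom{n-k}2=d_k<d_r$.

**(c)** Since $C(\Omega)-I=2\Omega(I-\Omega)^{-1}$, we have $C^{-1}(\mathcal R)=\Sigma_r$. By A.3, $C$ identifies the two germs.

The cone $\Sigma_r$ contains the lines $t\,e_a\wedge e_b$, which span $\mathfrak{so}(n)$. Since $r\le n-2$, we have $\dim\mathfrak{so}(n)>d_r\ge\dim\Sigma_r$, so $\Sigma_r$ is not linear. The curves $C(t\,e_a\wedge e_b)$ lie in $\mathcal R$, and their velocities at $I$ span $\mathfrak{so}(n)$. By A.5, $I$ is singular.

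**(d1)** Let $\mathcal F^\circ$ be the open part of $\mathcal F$ where $\operatorname{rk}(R-I)=r$. There $BA=W_0(R-I)$ has rank $r$, so $\operatorname{col}B=\operatorname{col}(BA)\subseteq\operatorname{col}W_0$. Hence $B=-W_0\tilde B$ for a unique $\tilde B$, and $R=I-\tilde BA$.

Conversely, every $(\tilde B,A)\in F_r$ has $\det(I-\tilde BA)=1$, by Lemma III.1(c). So $\mathcal F^\circ$ is the image of $F_r$ under the embedding
$$(\tilde B,A)\mapsto(-W_0\tilde B,\ A,\ I-\tilde BA).$$
It is a manifold of dimension $rn+r(r-1)/2$. The claim about $\{(B,0,I)\}$ follows at once.

Now let $X$ be two disjoint copies of $\mathcal F^\circ$, pointed in the second copy. Let $f:X\to\mathcal F$ be the inclusion on the first copy, and constant at the base point $(B_0,A_0,I)$ on the second. Composing $f$ with $(B,A,R)\mapsto W_0R$ makes $X$ a method. The two components of $f$ are morphisms to LoRA and to the rotation method.

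If HRA were their product, $f$ would factor smoothly through an $rn$-dimensional manifold. But $df$ has rank $rn+r(r-1)/2>rn$ on the first copy.

**(d2)** By A.3, the intersection is $\{R\in\mathcal R:\det(I+R)\ne0\}$. The rational function $\det(I+H(U))$ equals $2^n$ at a paired point. By A.4 it is nonzero on a dense set of $U$, so the intersection is dense in $\mathcal R$. It misses $H_{e_1}H_{e_2}=\operatorname{diag}(-1,-1,1,\dots,1)$. Restricting to block-diagonal $\Omega$ can only shrink it.

**(d3)** Since $p(x)=(1+x)^2(1+x^2)$, we have
$$p(\Omega)^\top p(\Omega)=p(-\Omega)p(\Omega)=(I-\Omega^4)^2 .$$
If $p(\Omega)$ is orthogonal, its eigenvalues therefore lie in the fixed finite set $\{p(\lambda):(1-\lambda^4)^2=1\}$. If it is also close enough to $I$, its only eigenvalue is $1$, and so it equals $I$. By (c), $\mathcal R$ contains other points arbitrarily close to $I$, and $p$ misses them.

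In the other direction, take $\Omega=\frac12e_1\wedge e_2$, supported in one block. Then $p(\Omega)-I$ has rank at most $2$, while $p(\Omega)$ is not orthogonal.

**(d4)** If $U^\top U=I$, then $T_U=\frac12I$, and Lemma III.1(a) gives $H(U)=I-2\Pi_{\operatorname{col}U}\ne I$. The map $V\mapsto\Pi_V$ is the standard embedding of $\mathrm{Gr}(r,n)$, which has dimension $r(n-r)$. ∎

### B.5. Remark III.3

Here $\mathcal F\cong\{(B,A):I+BA\in\mathrm{SO}(n)\}$, and $\operatorname{rk}BA$ is $2$ or $0$ by Lemma III.1(c). We split $\mathcal F$ into three parts.

- The pairs with $\operatorname{rk}BA=2$ form $\mathcal F^\circ$, a manifold of dimension $2n+1$.
- If $BA=0$ with both factors nonzero, then $\operatorname{col}A=\ker B$ is a line in $\mathbb R^2$. Given the line, each factor is specified by a nonzero vector of $\mathbb R^n$. These pairs form another manifold of dimension $2n+1$.
- The remaining pairs lie in the linear spaces $\{A=0\}$ and $\{B=0\}$, each of dimension $2n$.

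A pair $(B,0)$ with $\operatorname{rk}B=2$ is the limit of $(B,B^+(R-I))\in\mathcal F^\circ$ as a rotation $R\ne I$ of the plane $\operatorname{col}B$ tends to $I$. Such pairs are dense in $\{A=0\}$, and transposition handles $\{B=0\}$. So the third part lies in the closure of the first, and the local dimension is $2n+1$ everywhere. ∎
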